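# A Short Proof of Convergence for Proximal Point Nash Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash Learning from Human Feedback seeks an equilibrium of a game defined by pairwise preferences. Tiapkin et al. (2025) showed that self-play policy gradients inside a proximal point loop (PP–SPG) converge in the last iterate, with high probability, however weak the regularization. We give a short proof of their theorem for the same algorithm and assumptions. Skew-symmetry and Pinsker's inequality yield one deterministic linear recursion for each loop. Probability enters only through the mean of a single mini-batch, and one moment bound serves both the softmax and the Fisher non-degenerate parameterizations. The argument also lowers the contextual sample complexity from $\tilde O(\varepsilon^{-4})$ to $\tilde O(\varepsilon^{-2})$ under the original schedule. With constant step and batch sizes it gives $\tilde O(\varepsilon^{-1})$ for both parameterizations.

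## 1 Introduction

Human preferences can be cyclic, in which case no reward function represents them. Nash Learning from Human Feedback (NLHF; Munos et al., 2023) instead treats preferences as the payoff of a symmetric game. It seeks the equilibrium of this game, with a Kullback–Leibler (KL) penalty of strength $\beta$ toward a reference policy.

**The parameterized setting.** With a parameterized policy the problem is non-convex. Tiapkin et al. (2025) prove that self-play policy gradients (SPG) converge when $\beta$ is large. Their main theorem, Theorem 2 of that paper, reaches every $\beta\le1$ by adding a proximal outer loop. Its proof spans about forty statements in three appendices. It also imports a concentration theorem for self-bounding recursions (Madden et al., 2024) and the softmax theory of Mei et al. (2020).

**Our approach.** Three observations remove most of this work.

First, the moving opponent already costs a term of order (step size) × (squared gradient error). The cross term between gradient and noise can therefore be absorbed into a square at no cost in rate. The descent inequality then holds on every sample path, with no martingale term and no separation of bias from noise.

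Second, a proximal step averages log-probabilities. A single potential contracts under this averaging and controls exploitability, KL divergence and log-probability error together.

Third, one second moment of the log-ratios bounds the smoothness constant, the clipping bias and the variance, for both parameterizations.

**Contributions.**

- We prove the PP–SPG theorem (Theorem 2) from three lemmas and one proposition. Beyond textbook facts, we use only Bernstein's inequality for i.i.d. vectors.
- We recover the stand-alone SPG theorem (Theorem 1), although the main proof does not need it.
- We obtain the following (iteration, sample) complexities, up to logarithms.

| | Softmax | Contextual, Fisher |
|---|---|---|
| Tiapkin et al. (2025) | $(\varepsilon^{-1},\varepsilon^{-2})$ | $(\varepsilon^{-2},\varepsilon^{-4})$ |
| Theorem 2, their schedule | $(\varepsilon^{-1},\varepsilon^{-2})$ | $(\varepsilon^{-1},\varepsilon^{-2})$ |
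| Theorem 2, constant schedule | $(1,\varepsilon^{-1})$ | $(1,\varepsilon^{-1})$ |

## 2 Related work

**Nash Learning from Human Feedback.** The closest work is Tiapkin et al. (2025), which contains the only earlier proof of the theorem that we know. The algorithm, assumptions and truncation operator are theirs. We also keep their plan of measuring inner progress by exploitability and passing a policy-space residual to the outer loop. Proposition 1(i), the Hessian formula and the Fisher gradient comparison follow their computations, and are proved again here. The later analyses of Zhang et al. (2026) and Nan et al. (2026) concern different, mirror-descent-based algorithms.

**Regularized games.** The regularized gap is a classical Lyapunov function (Hofbauer and Hopkins, 2005); for its KL form, see Faizal et al. (2024). Pairing a logarithmic update with the displacement from equilibrium is a device of Cen et al. (2021). Pattathil et al. (2022) apply it to exact proximal steps.

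**Inexact gradient methods.** For a fixed objective, descent bounds in terms of the squared gradient error are standard (Friedlander and Schmidt, 2012; Ajalloeian and Stich, 2020). Zhu et al. (2026) combine such a bound with large batches to avoid martingale arguments. We carry this idea over to self-play. The combination of clipping and Bernstein's inequality is familiar from heavy-tailed optimization (Gorbunov et al., 2020).

## 3 Setting

Contexts $x$ are drawn from a distribution $\rho$ on a countable set, and the action set is finite. Preferences $\mathcal P(y\succ y'|x)\in[0,1]$ satisfy $\mathcal P(y\succ y'|x)+\mathcal P(y'\succ y|x)=1$. A policy assigns a distribution over actions to each context.

**Notation.** For functions of $(x,y)$, write
$$\langle f,g\rangle=\mathbb E_x\sum_y f(x,y)g(x,y),\qquad \|f\|_1^2=\mathbb E_x\|f(x,\cdot)\|_1^2,\qquad \|f\|_{\rm sp}^2=\mathbb E_x\min_{c\in\mathbb R}\|f(x,\cdot)-c\|_\infty^2 .$$
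KL divergences are also averaged over $x$. We write $f\equiv g$ if $f-g$ depends only on $x$. Such a difference affects neither $\|\cdot\|_{\rm sp}$ nor the pairing with a difference of policies. The inequalities of Hölder and Pinsker give, for policies $\pi,\mu$ and every $c>0$,
$$|\langle f,\pi-\mu\rangle|\le\|f\|_{\rm sp}\sqrt{2\,\mathrm{KL}(\pi\|\mu)}\le c\,\mathrm{KL}(\pi\|\mu)+\frac{\|f\|_{\rm sp}^2}{2c}.\tag{1}$$
Define $(Qf)(x,y)=\sum_{y'}f(x,y')\big(\mathcal P(y'\succ y|x)-\frac12\big)$. Then
$$\langle Qf,g\rangle=-\langle Qg,f\rangle,\qquad \|Qf\|_{\rm sp}\le\tfrac12\|f\|_1,\qquad |Q\mu|\le\tfrac12\ \text{ for every policy }\mu.\tag{2}$$

**Regularized preference game.** Fix a strength $\lambda>0$ and a full-support anchor $\tilde\pi$. The loss of $\pi$ against $\mu$, the exploitability of $\pi$, and its residual are
$$F(\pi,\mu)=\langle Q\mu,\pi\rangle+\lambda\mathrm{KL}(\pi\|\tilde\pi)-\lambda\mathrm{KL}(\mu\|\tilde\pi),$$
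$$S(\pi)=\max_\mu F(\pi,\mu),\qquad \zeta(\pi)=Q\pi+\lambda\log(\pi/\tilde\pi).$$
The game we want to solve has $(\lambda,\tilde\pi)=(\beta,\pi^{\rm ref})$, and we denote its exploitability by $\mathrm{SubOpt}_\beta$.

**Best responses.** We need two facts about exploitability.

**Lemma 1.** *Let $\pi,\pi'$ have full support and finite KL divergence to $\tilde\pi$.*

*(i) The maximum defining $S(\pi)$ is attained at $\nu\propto\tilde\pi e^{-Q\pi/\lambda}$, and*
$$S(\pi)=\lambda\mathrm{KL}(\pi\|\nu)\le\|\zeta(\pi)\|_{\rm sp}^2/(2\lambda).$$

*(ii) For every $a>0$,*
$$(1-a)S(\pi')\le S(\pi)+F(\pi',\pi)+\|\pi'-\pi\|_1^2/(8a\lambda).$$

*Proof.* (i) We have $\langle Q\mu,\pi\rangle=\langle Q\pi,\pi-\mu\rangle$ and $Q\pi\equiv\lambda\log(\tilde\pi/\nu)$. Hence $F(\pi,\mu)=\lambda\mathrm{KL}(\pi\|\nu)-\lambda\mathrm{KL}(\mu\|\nu)$, which is largest at $\mu=\nu$. Since $\zeta(\pi)\equiv\lambda\log(\pi/\nu)$, we also have $S(\pi)=\langle\zeta(\pi),\pi-\nu\rangle-\lambda\mathrm{KL}(\nu\|\pi)$. Apply (1) with $c=\lambda$.

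(ii) Let $\nu'$ be the best response to $\pi'$. Expanding with skew-symmetry gives
$$S(\pi')=F(\pi',\nu')=F(\pi,\nu')+F(\pi',\pi)+\langle Q(\pi'-\pi),\pi'-\nu'\rangle .$$
The first term is at most $S(\pi)$. By (1) with $c=a\lambda$, together with (2) and part (i), the last is at most $aS(\pi')+\|\pi'-\pi\|_1^2/(8a\lambda)$. ∎

Brouwer's theorem, applied in each context, gives a policy $\pi^\star\propto\pi^{\rm ref}e^{-Q\pi^\star/\beta}$. By (i), $\mathrm{SubOpt}_\beta(\pi^\star)=0$, so $\pi^\star$ is the regularized equilibrium.

## 4 Self-Play Policy Gradients

For policies $\pi_\theta$ with $\theta\in\mathbb R^d$, let $J(\theta;\mu)=\langle Q\mu,\pi_\theta\rangle+\lambda\mathrm{KL}(\pi_\theta\|\tilde\pi)$. Gradients of $J$ act on its first argument. SPG iterates
$$\theta_{t+1}=\mathcal T(\theta_t-\gamma_tg_t),$$
where $\mathcal T$ is an improvement operator and $g_t$ estimates $\nabla_t=\nabla J(\theta_t;\pi_{\theta_t})$ from $B_t$ samples. Write $e_t=g_t-\nabla_t$ for the error.

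### 4.1 Theoretical Guarantees

**Assumption 1.** There are constants $G$, $0<m\le L$ and $\varepsilon_{\rm PL}\ge0$, with $\lambda m\ge G^2$, such that:

- **(A1)** $\|\pi_\theta-\pi_{\theta'}\|_1\le G\|\theta-\theta'\|_2$ for all $\theta,\theta'$.
- **(A2)** $J(\cdot;\mu)$ is $L$-smooth for every $\mu$.
- **(A3)** $2mS(\pi_{\theta_t})\le\|\nabla_t\|_2^2+\varepsilon_{\rm PL}$ at every iterate.
- **(A4)** $S(\pi_{\mathcal T(\theta)})\le S(\pi_\theta)$ for all $\theta$.

Put $\kappa=L/m$ and $n_t=t+8\kappa$. We consider two schedules, both with $\gamma_t\le1/(2L)$. The second is that of Tiapkin et al.
$$\textit{constant: }\ \gamma_t=\frac1{2L},\ \ B_t=B;\qquad\qquad\textit{decaying: }\ \gamma_t=\frac{4n_t-2}{mn_t^2},\ \ B_t=\Big\lceil\frac{n_t}m\Big\rceil .$$

**Theorem 1 (SPG).** *Suppose Assumption 1 holds.*

***Deterministic:*** *with exact gradients and a fixed step $\gamma\le1/(2L)$,*
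$$S(\pi_{\theta_T})\le(1-\gamma m/2)^TS(\pi_{\theta_0})+4\varepsilon_{\rm PL}/(3m).$$

***Stochastic:*** *let $\mathbb E_t$ denote expectation given the past, $b_t=\mathbb E_te_t$ and $\xi_t=e_t-b_t$. Suppose that, for all $u\in\mathbb R^d$,*
$$\|b_t\|_2\le\varepsilon_{\rm grad},\qquad \mathbb E_te^{u^\top\xi_t}\le e^{\sigma_1^2\|u\|_2^2/(2B_t)},\qquad \mathbb E_te^{B_t\|\xi_t\|_2^2/\sigma_2^2}\le e .$$
*Under the decaying schedule, with $N=T+8\kappa-1$ and probability at least $1-\delta$,*
$$S(\pi_{\theta_T})\le\frac{64\kappa^2S(\pi_{\theta_0})}{N^2}+\frac{4(\varepsilon_{\rm PL}+2\varepsilon_{\rm grad}^2)}{3m}+\left[\frac{11\sigma_1^2+22\kappa\sigma_2^2\log(1+\frac T{7\kappa})}{N^2}+\frac{3G^2\sigma_2^2}{\lambda mN}\right]\log\frac{2e}\delta .$$

The deterministic part is the case $e_t=0$ of the next lemma, and the stochastic part is derived in Appendix B. The main theorem uses only the lemma.

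**Lemma 2 (Pathwise descent).** *Suppose Assumption 1 holds and $0<\gamma_t\le1/(2L)$. Put*
$$a_t=\gamma_tm/2,\qquad \bar w=\prod_{t<T}(1-a_t),\qquad w_t=a_t\prod_{t<s<T}(1-a_s),$$
*so that $\bar w+\sum_{t<T}w_t=1$. For arbitrary vectors $g_t$,*
$$S(\pi_{\theta_T})\le\bar w\,S(\pi_{\theta_0})+\frac4{3m}\Big(\varepsilon_{\rm PL}+\sum_{t<T}w_t\|e_t\|_2^2\Big).$$

*Proof.* Apply Lemma 1(ii) with $\pi=\pi_{\theta_t}$, $\pi'=\pi_{\theta_t-\gamma_tg_t}$ and $a=a_t\le\frac14$. Bound $F(\pi',\pi)=J(\theta_t-\gamma_tg_t;\pi)-J(\theta_t;\pi)$ by (A2), and $\|\pi'-\pi\|_1$ by (A1). With (A4) and $h_t=L\gamma_t+G^2/(2\lambda m)\le1$, this gives
$$(1-a_t)S(\pi_{\theta_{t+1}})\le S(\pi_{\theta_t})-\gamma_t\nabla_t^\top g_t+\frac{\gamma_th_t}2\|g_t\|_2^2=S(\pi_{\theta_t})+\frac{\gamma_t}2\big(\mathcal E_t-\|\nabla_t\|_2^2\big),$$
where $\mathcal E_t=\|e_t\|_2^2-(1-h_t)\|g_t\|_2^2$. Using (A3) and $1-2a_t\le(1-a_t)^2$, we get
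$$S(\pi_{\theta_{t+1}})\le(1-a_t)S(\pi_{\theta_t})+\frac{a_t}{m(1-a_t)}(\mathcal E_t+\varepsilon_{\rm PL}).\tag{3}$$
Now use $\mathcal E_t\le\|e_t\|_2^2$ and $1-a_t\ge\frac34$, and unroll. ∎

For the constant schedule, $\bar w\le e^{-T/(4\kappa)}$. For the decaying schedule, $1-a_t=(n_t-1)^2/n_t^2$, so the products telescope. With $N=T+8\kappa-1$,
$$\bar w\le\frac{64\kappa^2}{N^2},\qquad w_t=\frac{2n_t-1}{N^2}\le\frac{2mB_t}{N^2},\qquad\sum_{t<T}\frac1{n_t}\le\log\Big(1+\frac T{7\kappa}\Big).\tag{4}$$

## 5 Proximal Point Method with Self-Play Policy Gradients

### 5.1 Approximate Proximal Point Method

Fix $\beta\in(0,1]$ and a proximal step $\eta>0$, and start from $\pi_0=\pi^{\rm ref}$. The $k$-th subgame adds the penalty $(\beta/\eta)\mathrm{KL}(\cdot\|\pi_k)$ for each player. It is the game of Section 3 with
$$\lambda=\beta(1+1/\eta),\qquad\tilde\pi_k\propto(\pi^{\rm ref})^{\eta/(1+\eta)}\,\pi_k^{1/(1+\eta)} .$$
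We denote its quantities by $F_k,S_k,\zeta_k,J_k$. The next iterate $\pi_{k+1}$ solves this subgame approximately, with residual $z_{k+1}=\zeta_k(\pi_{k+1})$. In terms of $v_k=\beta\log(\pi_k/\pi^{\rm ref})$, the definition of the residual becomes an averaging rule:
$$(1+\eta)v_{k+1}\equiv v_k+\eta\,(z_{k+1}-Q\pi_{k+1}).\tag{5}$$

**Proposition 1.** *Suppose $\|z_j\|_{\rm sp}^2\le\varepsilon_{\rm pp}$ for $1\le j\le k$.*

*(i) We have $\|v_k\|_{\rm sp}\le\frac12+\sqrt{\varepsilon_{\rm pp}}$ and $S_k(\pi_k)\le\mathrm{SubOpt}_\beta(\pi_k)\le\frac32+2\sqrt{\varepsilon_{\rm pp}}$.*

*(ii) The potential $W_k=\beta^2\|\log(\pi_k/\pi^\star)\|_{\rm sp}^2+2\,\mathrm{KL}(\pi^\star\|\pi_k)$ satisfies*
$$\beta\,\mathrm{SubOpt}_\beta(\pi_k)\le W_k\le\frac5{4\beta}(1+\eta/2)^{-k}+\frac{6\varepsilon_{\rm pp}}{\beta^2}.$$

*Proof.* (i) The first bound follows by induction from (5), since $v_0=0$ and $\|Q\pi\|_{\rm sp}\le\frac12$. It also makes all divergences below finite, because a log-ratio of two distributions is bounded by twice its span seminorm. At $\pi_k$ the proximal penalty charges only the opponent. Therefore
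$$S_k(\pi_k)\le\mathrm{SubOpt}_\beta(\pi_k)\le\tfrac12+\beta\mathrm{KL}(\pi_k\|\pi^{\rm ref})\le\tfrac12+2\|v_k\|_{\rm sp}.$$

(ii) Put $u_j=\beta\log(\pi_j/\pi^\star)$, $\Delta_j=\pi_j-\pi^\star$ and $D_j=\mathrm{KL}(\pi^\star\|\pi_j)$. Pinsker's inequality and (2) give $\|Q\Delta_j\|_{\rm sp}^2\le D_j/2$. Since $u_j\equiv v_j+Q\pi^\star$, equation (5) reads
$$(1+\eta)u_{j+1}\equiv u_j+\eta\,(z_{j+1}-Q\Delta_{j+1}).\tag{6}$$

First pair (6) with $\Delta_{j+1}$. The term containing $Q$ vanishes by skew-symmetry. With $D'=\mathrm{KL}(\pi_{j+1}\|\pi^\star)$,
$$\langle u_{j+1},\Delta_{j+1}\rangle=\beta(D'+D_{j+1}),\qquad\langle u_j,\Delta_{j+1}\rangle=\beta\big(D'+D_j-\mathrm{KL}(\pi_{j+1}\|\pi_j)\big).$$
Hence, by (1) with $c=\beta$,
$$(1+\eta)D_{j+1}\le D_j+\frac\eta\beta\big(\langle z_{j+1},\Delta_{j+1}\rangle-\beta D'\big)\le D_j+\frac{\eta\,\varepsilon_{\rm pp}}{2\beta^2}.$$

Next apply the convex function $\|\cdot\|_{\rm sp}^2$ to the average (6):
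$$(1+\eta)\|u_{j+1}\|_{\rm sp}^2\le\|u_j\|_{\rm sp}^2+\eta\,(2\varepsilon_{\rm pp}+D_{j+1}).$$
Adding twice the previous inequality and using $\beta\le1$ gives
$$(1+\eta/2)W_{j+1}\le W_j+3\eta\,\varepsilon_{\rm pp}/\beta^2 .$$

At the start $u_0\equiv Q\pi^\star$, so $\|u_0\|_{\rm sp}\le\frac12$ and $\beta D_0\le\langle u_0,\Delta_0\rangle=\langle Q\pi^\star,\pi_0\rangle\le\frac12$. Thus $W_0\le5/(4\beta)$, and the upper bound follows by induction.

Finally, the residual of the original game at $\pi_k$ is $Q\pi_k+v_k\equiv u_k+Q\Delta_k$. Its squared seminorm is at most $2\|u_k\|_{\rm sp}^2+D_k\le2W_k$. Lemma 1(i) then gives the lower bound. ∎

### 5.2 PP–SPG Method

PP–SPG starts from a parameter representing $\pi^{\rm ref}$. For $k=0,\dots,K-1$, it runs $T$ steps of SPG on $J_k$ with an operator $\mathcal T_k$, starting at $\pi_k$, and calls the result $\pi_{k+1}$.

**Gradient estimator.** Let $s_\theta=\nabla\log\pi_\theta$. One sample consists of $x\sim\rho$, independent actions $y,y'\sim\pi_\theta(\cdot|x)$, and an unbiased estimate $p\in[0,1]$ of $\mathcal P(y\succ y'|x)$. The vector $g_t$ averages $B_t$ independent copies of
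$$X=\tfrac12\big(s_\theta(x,y)-s_\theta(x,y')\big)\,\mathrm{clip}_{[-M,M]}(A),$$
$$A=\tfrac12-p+\lambda\log\frac{\pi_\theta(y|x)}{\tilde\pi_k(y|x)}-\lambda\log\frac{\pi_\theta(y'|x)}{\tilde\pi_k(y'|x)}.$$

**Parameterizations.** Assume $V=\mathbb E_x\log^2\big(1/\min_y\pi^{\rm ref}(y|x)\big)<\infty$. We treat the two settings of Tiapkin et al. and attach constants $M_g,M_h,C,\varepsilon_{\rm PL}$ to each.

*Softmax.* There is one context and $\pi_\theta(y)\propto e^{\theta_y}$. Let $q=\min_y\pi^{\rm ref}(y)$ and
$$\tau_k=\min\Big\{e^{-1/\lambda-2\|\log(\tilde\pi_k/\pi^{\rm ref})\|_{\rm sp}},\ \frac q{1+q}\Big\},\qquad\tau=\min\Big\{e^{-(1+3/\eta)/\lambda},\ \frac q{1+q}\Big\}.$$
The operator $\mathcal T_k$ raises each probability below $\tau_k\pi^{\rm ref}(y)$ to that level. It takes the required mass from one action maximizing $\pi_\theta/\pi^{\rm ref}$. Set
$$M_g=\sqrt2,\qquad M_h=1,\qquad C=1/(2\tau^2q^2),\qquad\varepsilon_{\rm PL}=0 .$$

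*Fisher.* For all $\theta$, assume $\|s_\theta\|_2\le M_g$ pointwise and $\mathbb E\|\nabla^2\log\pi_\theta\|_{\rm op}^2\le M_h^2$, where $\mathbb E$ is over $x\sim\rho$ and $y\sim\pi_\theta(\cdot|x)$. Assume that $\mathcal T_k$ does not increase $S_k$. On the range of $\mathcal T_k$, assume
$$\mathcal I_\theta=\mathbb E[s_\theta s_\theta^\top]\succeq m_FI,\qquad\big\|\zeta_k(\pi_\theta)-s_\theta^\top\mathcal I_\theta^{-1}\nabla J_k(\theta;\pi_\theta)\big\|_{\rm sp}^2\le\varepsilon_{\rm bias},$$
where $m_F>0$. These two conditions also apply at the start of each inner run, which the original SPG analysis takes to lie in that range. Set
$$C=2M_g^2/m_F^2,\qquad\varepsilon_{\rm PL}=\varepsilon_{\rm bias}\,m_F^2/M_g^2 .$$

**Choice of $\eta$.** Call $\eta$ *admissible* if $\lambda^2\ge CM_g^2$. Every small enough $\eta$ is admissible: $\lambda\to\infty$ as $\eta\to0$, while $C$ stays bounded because $(1+3/\eta)/\lambda\le3/\beta$. The choices of Tiapkin et al. are admissible too. In the Fisher case they give equality, and in the softmax case they solve $\lambda m'=1$ for a constant $m'\le\lambda\tau^2q^2$.

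### 5.3 Theoretical Guarantees

As in the original statement, $O(\cdot)$ hides constants depending on $\beta,\eta,\pi^{\rm ref}$ and the parameterization. The notation $\tilde O(\cdot)$ also hides logarithmic factors in $1/\varepsilon$ and $1/\delta$.

**Theorem 2 (PP–SPG).** *Consider either parameterization, any $\beta\in(0,1]$, any admissible $\eta$, and $\varepsilon,\delta\in(0,1)$. Run PP–SPG with*
$$K=\Big\lceil\frac{\log(1/\varepsilon)}{\log(1+\eta/2)}\Big\rceil,\qquad M=\Theta(\varepsilon^{-1/2}),$$
*and one of the following schedules, where $L$ and $m$ are given by Lemma 3:*

- *decaying, with $T=\tilde O(\varepsilon^{-1})$, for a total of $\tilde O(\varepsilon^{-1})$ iterations and $\tilde O(\varepsilon^{-2})$ samples;*
- *constant, with $T=\tilde O(1)$ and $B=\tilde O(\varepsilon^{-1})$, for a total of $\tilde O(1)$ iterations and $\tilde O(\varepsilon^{-1})$ samples.*

*For suitable constants in these choices, with probability at least $1-\delta$,*
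$$\mathrm{SubOpt}_\beta(\pi_K)+\mathrm{KL}(\pi^\star\|\pi_K)+\|\log(\pi_K/\pi^\star)\|_{\rm sp}^2=O(\varepsilon+\varepsilon_{\rm PL}).$$
*In the softmax case, any $M$ above a constant works as well, including $M=\Theta(\log(1/\varepsilon))$.*

The parameterization enters the proof through one lemma, proved in Appendix A.

**Lemma 3 (Inner regularity).** *Let $\eta$ be admissible and $R\ge1$, with $R=1$ in the softmax case. Suppose $\|v_j\|_{\rm sp}\le\frac12+R$ for all $j\le k$. Put $\sigma=\frac12+\lambda\sqrt{V+1}+(\frac12+R)/\eta$.*

*(i) The $k$-th inner run satisfies Assumption 1 with*
$$G=M_g,\qquad m=\lambda/C,\qquad L=\max\{m,\ \sigma(M_g^2+M_h)+\lambda M_g^2\}.$$

*(ii) Each of its iterates satisfies*
$$\|\zeta_k(\pi_\theta)\|_{\rm sp}^2\le C\big(\|\nabla J_k(\theta;\pi_\theta)\|_2^2+\varepsilon_{\rm PL}\big).$$

*(iii) For $\iota>0$, conditionally on the past and with probability at least $1-2e^{-\iota}$,*
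$$\|e_t\|_2\le2M_g\big(\sigma^2/M+2M\iota/B_t\big).$$
*In the softmax case, clipping is inactive once $M$ exceeds a constant $M_0$.*

*Proof of Theorem 2.* Let $R\ge1$ be the least number with $R^2\ge1+C(1+4\kappa)\varepsilon_{\rm PL}$. It exists because $\kappa=L/m$ grows at most linearly in $R$. In the softmax case $R=1$. Set
$$\varepsilon_{\rm in}=\frac{\varepsilon}{2CL},\qquad\varepsilon_{\rm pp}=\varepsilon+C(1+4\kappa)\varepsilon_{\rm PL}\le R^2,\qquad\iota=\log\frac{2KT}\delta .$$

Condition on a history up to the start of run $k$ in which $\|z_j\|_{\rm sp}^2\le\varepsilon_{\rm pp}$ for $1\le j\le k$. We show that $z_{k+1}$ obeys the same bound with probability at least $1-\delta/K$.

By Proposition 1(i), Lemma 3 applies and $S_k(\pi_k)\le\frac32+2R$. With probability at least $1-\delta/K$, Lemma 3(iii) holds at all $T$ steps. Lemma 2 then gives
$$S_k(\pi_{k+1})\le\bar w\big(\tfrac32+2R\big)+\frac{11M_g^2\sigma^4}{mM^2}+\frac{44M_g^2M^2\iota^2}m\sum_{t<T}\frac{w_t}{B_t^2}+\frac{2\varepsilon_{\rm PL}}m .$$
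We make each of the first three terms at most $\varepsilon_{\rm in}/3$. Taking $M=\Theta(\varepsilon^{-1/2})$ handles the second. The other two then require $\bar w\le c\,\varepsilon$ and $\sum_tw_t/B_t^2\le c\,\varepsilon^2/\iota^2$ for a constant $c>0$.

- For the constant schedule, $\bar w\le e^{-T/(4\kappa)}$ and $\sum_tw_t/B_t^2\le B^{-2}$. So $T=O(\log(2/\varepsilon))$ and $B=O(\iota/\varepsilon)$ suffice.
- For the decaying schedule, (4) gives $\bar w\le64\kappa^2/T^2$ and $\sum_tw_t/B_t^2\le2m^2\log(1+T)/T^2$. So $T=\tilde O(\varepsilon^{-1})$ suffices, and the run uses $O(T^2)$ samples.

Thus $S_k(\pi_{k+1})\le\varepsilon_{\rm in}+2\varepsilon_{\rm PL}/m$.

A gradient step of size $1/L$ from $\theta$ lowers $J_k(\cdot;\pi_\theta)$ by at least $\|\nabla J_k(\theta;\pi_\theta)\|_2^2/(2L)$. No step can lower it by more than $S_k(\pi_\theta)$. Lemma 3(ii) therefore yields
$$\|z_{k+1}\|_{\rm sp}^2\le C\big(2L\,S_k(\pi_{k+1})+\varepsilon_{\rm PL}\big)\le\varepsilon_{\rm pp}.$$

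A union bound over the first failing run shows that all $K$ residual bounds hold with probability at least $1-\delta$. Proposition 1(ii) then gives $\beta\,\mathrm{SubOpt}_\beta(\pi_K)\le W_K\le8\varepsilon_{\rm pp}/\beta^2$, which bounds all three errors.

In the softmax case all thresholds above $M_0$ give the same estimator. The argument therefore covers each of them. ∎

**Remark.** The hidden constants are uniform over $\varepsilon_{\rm PL}\le1$. For larger $\varepsilon_{\rm PL}$ we have $R=O(\varepsilon_{\rm PL})$, so Proposition 1(i) still bounds $\mathrm{SubOpt}_\beta(\pi_K)$ linearly in $\varepsilon_{\rm PL}$.

## 6 Conclusion

The convergence of PP–SPG follows from two deterministic recursions and a bound on the error of one mini-batch. Because the inner recursion holds for arbitrary gradient errors, it handles both schedules and accepts a variance-sensitive concentration bound directly. This is the source of the improved rates. We have not tried to improve the dependence on $\beta$, which remains exponential in the softmax case.

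## A Assumption Verification

This appendix proves Lemma 3. For softmax, $s_\theta(y)=\mathbf 1_y-\pi_\theta$ and $\nabla^2\log\pi_\theta=\pi_\theta\pi_\theta^\top-\mathrm{diag}(\pi_\theta)$. The score and Hessian bounds thus hold with $M_g=\sqrt2$ and $M_h=1$, so Sections A.1 and A.2 apply to both parameterizations.

### A.1 Lipschitzness and Smoothness

The derivative of $\pi_\theta(\cdot|x)$ along a unit vector $u$ has $\ell_1$-norm $\sum_y\pi_\theta|s_\theta^\top u|\le M_g$. This proves (A1).

Choose $\bar v\equiv v_k$ whose sup norm equals its span seminorm in each context. Put
$$\ell_\theta=\lambda\log r-\bar v/\eta,\qquad r=\pi_\theta/\pi^{\rm ref}.$$
Then $\ell_\theta\equiv\lambda\log(\pi_\theta/\tilde\pi_k)$, and the difference does not depend on $\theta$.

Actions with $r\ge1$ contribute at most $V$ to $\mathbb E\log^2r$. The others contribute $\mathbb E_x\sum_{y:r<1}\pi^{\rm ref}\,r\log^2r\le1$. By Minkowski's inequality,
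$$\tfrac12+(\mathbb E\,\ell_\theta^2)^{1/2}\le\sigma\qquad\text{for every }\theta.\tag{7}$$

Up to a constant, $J_k(\theta;\mu)=\mathbb E[Q\mu+\ell_\theta]$. The score has mean zero in each context, so
$$\nabla J_k=\mathbb E\big[(Q\mu+\ell_\theta)s_\theta\big],\qquad\nabla^2J_k=\mathbb E\big[(Q\mu+\ell_\theta)(s_\theta s_\theta^\top+\nabla^2\log\pi_\theta)+\lambda s_\theta s_\theta^\top\big].$$
By Cauchy–Schwarz and (7), the last integrand has expected operator norm at most $\sigma(M_g^2+M_h)+\lambda M_g^2\le L$. Integrating along a segment in each context and then averaging proves (A2).

### A.2 Gradient Estimator

Suppressing $x$, we have $A=\frac12-p+\ell_\theta(y)-\ell_\theta(y')$. Hence $\mathbb EA^2\le4\sigma^2$ by (7). The conditional mean of $A$ given $(x,y,y')$ is antisymmetric in $(y,y')$. Without clipping, the mean of $X$ would therefore be
$$\mathbb E[s_\theta(y)A]=\mathbb E\big[(Q\pi_\theta+\ell_\theta)s_\theta\big]=\nabla J_k(\theta;\pi_\theta).$$
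Clipping changes $A$ by $(|A|-M)_+\le A^2/(4M)$. So the bias of $X$ is at most $M_g\sigma^2/M$.

We use the following form of Bernstein's inequality (Pinelis, 1994; Smale and Zhou, 2007, Lemma 2).

> Let $X$ be a random vector in a Hilbert space with $\|X\|\le b$ almost surely. With probability at least $1-2e^{-\iota}$, the mean of $B$ independent copies of $X$ is within $2b\iota/B+\sqrt{2\iota\,\mathbb E\|X\|^2/B}$ of $\mathbb EX$.

Here $b=M_gM$ and $\mathbb E\|X\|_2^2\le4M_g^2\sigma^2$. Consequently
$$\|e_t\|_2\le M_g\Big(\frac{\sigma^2}M+\frac{2M\iota}{B_t}+2\sigma\sqrt{\frac{2\iota}{B_t}}\Big).$$
By the AM–GM inequality, the third term is at most the sum of the first two. This proves the bound in (iii).

### A.3 Verification for the Two Parameterizations

It remains to prove (ii), (A4), and the softmax clipping claim. Indeed, (ii) and Lemma 1(i) give (A3) with $m=\lambda/C$, and admissibility is exactly $\lambda m\ge G^2$.

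**Fisher.** Here (A4) is assumed. The triangle inequality gives
$$\|\zeta_k(\pi_\theta)\|_{\rm sp}\le\sqrt{\varepsilon_{\rm bias}}+(M_g/m_F)\|\nabla J_k(\theta;\pi_\theta)\|_2 ,$$
and squaring gives (ii).

**Softmax.** Let $\mathcal T_k$ send $\pi$ to $\pi^+$, with ratios $r=\pi/\pi^{\rm ref}$ and $r^+=\pi^+/\pi^{\rm ref}$. Let $Y_0=\{r<\tau_k\}$ and $\omega=\pi^{\rm ref}(Y_0)$, and let $y^*$ be the action that gives up mass.

Since $r-1$ has mean zero under $\pi^{\rm ref}$, its maximum satisfies $r(y^*)-1\ge\omega(1-\tau_k)$. The transfer lowers $r(y^*)$ by at most $\omega\tau_k/q\le\omega(1-\tau_k)$. Hence $r^+(y^*)\ge1$, and $r^+\ge\tau_k$ everywhere.

For any opponent $\mu$, the function $F_k(\cdot,\mu)$ is convex. Its gradient at $\pi^+$ is $f\equiv Q\mu+\lambda\log r^+-\lambda\log(\tilde\pi_k/\pi^{\rm ref})$. For $y\in Y_0$, the definition of $\tau_k$ gives
$$f(y)-f(y^*)\le1+\lambda\log\tau_k+2\lambda\|\log(\tilde\pi_k/\pi^{\rm ref})\|_{\rm sp}\le0 .$$
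Mass moves only from $y^*$ to $Y_0$, so $F_k(\pi^+,\mu)-F_k(\pi,\mu)\le\langle f,\pi^+-\pi\rangle\le0$. Maximizing over $\mu$ proves (A4).

For $j\le k$ we have $\lambda\|\log(\tilde\pi_j/\pi^{\rm ref})\|_{\rm sp}=\|v_j\|_{\rm sp}/\eta\le3/(2\eta)$, so $\tau_j\ge\tau$. Every iterate so far is either $\pi^{\rm ref}$ or an output of some $\mathcal T_j$. It therefore satisfies $\pi_\theta\ge\tau\pi^{\rm ref}\ge\tau q$.

Write $\zeta=\zeta_k(\pi_\theta)$ and $\bar\zeta=\langle\zeta,\pi_\theta\rangle$. The $y$-th coordinate of $\nabla J_k(\theta;\pi_\theta)$ is $\pi_\theta(y)(\zeta(y)-\bar\zeta)$. Keeping only the coordinates where $\zeta$ is largest and smallest gives
$$\|\nabla J_k(\theta;\pi_\theta)\|_2^2\ge\tfrac12\tau^2q^2(\max\zeta-\min\zeta)^2=2\tau^2q^2\|\zeta\|_{\rm sp}^2,$$
which is (ii).

Finally, $\tau\le\pi_\theta/\pi^{\rm ref}\le1/q\le1/\tau$ at every iterate. Hence $|A|\le M_0:=\frac12+2\lambda\log(1/\tau)+3/\eta$. ∎

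## B Stochastic Rates for Self-Play Policy Gradients

We prove the stochastic part of Theorem 1, which is not used for Theorem 2. The tools are a convexity argument as in Nemirovski et al. (2009) and an exponential supermartingale as in Li and Orabona (2020).

Assume $T\ge1$, and let $Z_t=-2\nabla_t^\top\xi_t-\frac12\|\nabla_t\|_2^2$. Since $-2\nabla_t^\top b_t\le\frac12\|\nabla_t\|_2^2+2\|b_t\|_2^2$,
$$\mathcal E_t=h_t\|e_t\|_2^2-(1-h_t)\big(\|\nabla_t\|_2^2+2\nabla_t^\top e_t\big)\le2\varepsilon_{\rm grad}^2+2h_t\|\xi_t\|_2^2+(1-h_t)Z_t .$$
Unrolling (3) gives
$$S(\pi_{\theta_T})\le\bar wS(\pi_{\theta_0})+\frac4{3m}\Big(\varepsilon_{\rm PL}+2\varepsilon_{\rm grad}^2+2\sum_{t<T}w_th_t\|\xi_t\|_2^2+\sum_{t<T}w_t'Z_t\Big),\tag{8}$$
with deterministic weights $w_t'=\frac{3(1-h_t)}{4(1-a_t)}w_t\in[0,w_t]$.

For the first sum, put $\Omega=\sum_tw_th_t\sigma_2^2/B_t$. Convexity of the exponential gives $\mathbb E\exp\big(\Omega^{-1}\sum_tw_th_t\|\xi_t\|_2^2\big)\le e$. By Markov's inequality, the sum is at most $\Omega\log(2e/\delta)$ with probability at least $1-\delta/2$. By (4) and $L\gamma_t\le4\kappa/n_t$,
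$$\Omega\le\frac{2m\sigma_2^2}{N^2}\Big(4\kappa\log\Big(1+\frac T{7\kappa}\Big)+\frac{G^2T}{2\lambda m}\Big).$$

For the second sum, observe that for $0\le c\le B_t/(4\sigma_1^2)$,
$$\mathbb E_te^{cZ_t}\le\exp\Big(\Big(\frac{2c^2\sigma_1^2}{B_t}-\frac c2\Big)\|\nabla_t\|_2^2\Big)\le1 .$$
By (4) we may take $c=N^2w_t'/(8m\sigma_1^2)$ at step $t$. The tower property and Markov's inequality then give $\sum_tw_t'Z_t\le8m\sigma_1^2N^{-2}\log(2/\delta)$ with probability at least $1-\delta/2$.

Substituting both bounds into (8), and using (4) and $T\le N$, completes the proof. ∎
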